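# A sharp delay threshold for generalized dispersive systems on the line: The anti-damped case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a delay the feedback can have in the equation
$$u_t+(-1)^{j+1}\partial_x^{2j+1}u+(-1)^j\partial_x^{2j}u+u^pu_x-au+\lambda(x)u(x,t-\tau)=0,\qquad x\in\mathbb R,$$
where $a>0$ and $p<2j$ is an odd positive integer. The critical value of $a\tau$ is
$$\theta_p=1-\frac{\log(1+p)}{p}.$$
If $a\tau>\theta_p$, then for every $\lambda\in L^\infty(\mathbb R)$ some solutions grow exponentially, even in the uniformly local $L^2$ norm. This includes cases in which the linearized system is exponentially stable. If $a\tau<\theta_p$ and $\lambda$ is a constant in an explicit interval, then all solutions enter a fixed ball of that norm. For the Korteweg–de Vries–Burgers equation ($j=p=1$), with such values of $a\tau$ and $\lambda/a$ fixed and $a$ small, all solutions decay exponentially in $L^2(\mathbb R)$. In that regime the limit for global stabilization is therefore $a\tau=1-\log2\approx0.307$, whereas the linearized system can be stabilized whenever $a\tau<1$.

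## 1. Introduction

### 1.1. Model description

The Korteweg–de Vries–Burgers (KdV–Burgers) equation describes long waves subject to steepening, dispersion and viscosity. Capistrano-Filho, Gallego and Komornik [4] studied its higher-order versions with an undelayed term $\lambda_0(x)u(x,t)$ and a delayed term $\lambda(x)u(x,t-\tau)$. We take dissipation of order $2j$, which is the case $m=j$ of [4], and a medium that amplifies the waves, $\lambda_0\equiv-a<0$:
$$
\begin{cases}
u_t+(-1)^{j+1}\partial_x^{2j+1}u+(-1)^j\partial_x^{2j}u+\partial_xF(u)-au+\lambda(x)u(x,t-\tau)=0&\text{in }\mathbb R\times(0,\infty),\\
u=u_0&\text{in }\mathbb R\times[-\tau,0].
\end{cases}\tag{1.1}
$$
Here $u$ is real and $F(u)=u^{p+1}/(p+1)$.

Only the delayed term can stabilize (1.1). For the scalar equation $z'=az-\lambda z(t-\tau)$, a stabilizing gain exists exactly when $a\tau<1$ [14]. The nonlinearity of (1.1) conserves the $L^2$ norm, so one might expect the same limit whenever the linearized system is stable. This leads to our question:

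*Up to which delay can the feedback control all solutions of (1.1), and not only the small ones?*

### 1.2. Review of the results in the literature

Amick, Bona and Schonbek [2] proved algebraic decay for the KdV–Burgers equation. Exponential decay under indefinite damping was obtained by Cavalcanti et al. [5], and for more general nonlinearities by Gallego and Pazoto [11]. Komornik and Pignotti [18] added the delayed term, and [4] extended their result to higher order. The theorems in [4, 18] require $\lambda_0$ to dominate $|\lambda|$, up to an error that is small in a Lebesgue norm. The nonlinearity drops out of their $L^2$ estimates, so the linear and nonlinear systems receive the same criterion. These theorems do not apply to (1.1).

On bounded intervals, delayed feedback for the KdV equation is treated in [3, 23]. The closest work on compensating an instability is by Kang and Fridman [15]. They stabilize the KdV–Burgers equation on an interval under input delay, for data in a bounded region. The classical examples of destabilization by delay [7, 19] are linear. We know of no earlier result that determines a nonlinear delay threshold for equations of this type.

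### 1.3. Main results

Throughout the paper,
$$j,p\in\mathbb N,\qquad p\text{ is odd},\qquad 1\le p<2j,\qquad a>0,\qquad\tau>0.\tag{1.2}$$
We put
$$\theta_p=1-\frac{\log(1+p)}p,\qquad \mathcal H=C([-\tau,0];L^2(\mathbb R)),\qquad \|w\|_{ul}=\sup_{x\in\mathbb R}\|w\|_{L^2(x,x+1)}.$$
For $\lambda\in L^\infty(\mathbb R)$ and $u_0\in\mathcal H$, problem (1.1) has a unique global mild solution (Section 2.1). Our first theorem says that above the threshold no gain works.

**Theorem 1.1.** *Assume (1.2) and $a\tau>\theta_p$, and let $\lambda\in L^\infty(\mathbb R)$. Let $\phi\in\mathcal H$ have compact support and satisfy $\int\phi(x,0)\,dx\neq0$. There are $A_0,\nu_0>0$ such that, for every $A\ge A_0$, the solution with $u_0=A\phi$ satisfies*
$$\liminf_{t\to\infty}\frac1t\log\sup_{t-\tau\le s\le t}\|u(s)\|_2\ge\nu_0,\qquad \limsup_{t\to\infty}\frac1t\log\|u(t)\|_{ul}\ge\nu_0 .$$

Below the threshold we use constant gains with
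$$a\tau<\theta_p,\qquad a\tau<\lambda\tau\le\theta_p\,e^{a\tau-\theta_p}.\tag{1.3}$$
Such gains exist because $se^{-s}$ increases on $[0,1]$. The second theorem shows that $\theta_p$ is optimal in Theorem 1.1, for all $j$, $p$ and $a$ as in (1.2).

**Theorem 1.2.** *Assume (1.2), and let $\lambda$ be a constant satisfying (1.3). There are $R,C>0$ such that, for every $u_0\in\mathcal H$,*
$$\|u(t)\|_{ul}\le R\qquad\text{for all }t\ge C\log(2+\|u_0\|_{\mathcal H}).$$

For the KdV–Burgers equation with weak amplification, boundedness improves to decay.

**Theorem 1.3.** *Let $j=p=1$. Fix $\theta=a\tau>0$ and $\ell=\lambda/a$ so that (1.3) holds; in particular $\theta<1-\log2$. There is $a_0=a_0(\theta,\ell)>0$ with the following property. For $0<a\le a_0$ there are $C,N,\nu>0$ such that*
$$\|u(t)\|_2\le C(1+\|u_0\|_{\mathcal H})^N\,\|u_0\|_{\mathcal H}\,e^{-\nu t}\qquad\text{for all }u_0\in\mathcal H,\ t\ge0 .$$

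The linearized system does not detect the threshold.

**Corollary 1.4.** *Assume (1.2). Fix $\theta=a\tau\in(\theta_p,1)$ and a constant $\ell=\lambda/a\in(1,1/\theta)$. For all small $a$, the linearization of (1.1) at zero is exponentially stable in $L^2(\mathbb R)$, while (1.1) has exponentially growing solutions.*

### 1.4. Comments and article's structure

1. The constant has a heuristic explanation. Consider a large pulse led by a shock, with speed normalized to one. The feedback has not yet acted within distance $\tau$ behind the shock. In that zone the profile $w(s)$, $s=t-x$, solves $(1-w^p)w'=aw$, and the jump condition gives $w(0)^p=p+1$. The sonic value $w=1$ is reached at $s=\theta_p/a$. If $\theta_p/a<\tau$, the feedback acts only on waves that cannot catch up with the shock. This is the Chapman–Jouguet structure of scalar detonation models [10, 16].

2. Sections 2 and 3 adapt known tools. Compensated compactness is due to Tartar [22], and Schonbek [21] applied it to diffusive–dispersive limits. Estimate (2.5) is a version of the interaction identity used by Golse and Perthame [13]. The use of Lipschitz truncation in a div–curl argument follows Conti, Dolzmann and Müller [6]. That one entropy suffices for a convex flux is due to Panov [20], and Lemma 3.2 follows the idea of De Lellis, Otto and Westdickenberg [8]. We also use the blow-up method of Gidas and Spruck [12], Kato's exponential weight [17], and iterations of De Giorgi type.

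3. The constant $\theta_p$ enters through two separate arguments. Below the threshold, a time filter of the potential satisfies a maximum principle (Lemma 4.1 and Proposition 4.2). Above it, a fast front must keep accelerating, whatever happens in its wake (Lemma 5.2 and Proposition 5.3).

4. For the KdV–Burgers equation with $a\tau$ fixed and $a$ small, the results read as follows.

| Delay | Linearized system | Nonlinear system |
|---|---|---|
| $a\tau<1-\log2$ | stabilized by a constant gain | globally stabilized by a constant gain |
| $1-\log2<a\tau<1$ | stabilized by a constant gain | has growing solutions for every gain |

Section 2 contains the well-posedness theory and the local estimates. Section 3 treats the large-amplitude limit. Theorems 1.2 and 1.3 are proved in Section 4, and Theorem 1.1 in Section 5. Section 6 discusses the hypotheses.

## 2. Well-posedness and local estimates

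### 2.1. Global solutions

We allow a coefficient $\delta\in[-1,1]$ in front of the dispersive term. The linear differential part of (1.1) is then $P(\partial_x)$, where
$$P(s)=\delta(-1)^{j+1}s^{2j+1}+(-1)^js^{2j}=sP_1(s).$$
All constants are uniform in $\delta$.

Let $\mathcal B_T=C([0,T];L^2(\mathbb R))\cap L^2(0,T;H^j(\mathbb R))$. For bounded coefficients and $u_0\in\mathcal H$, the contraction argument of [4, Section 2] gives a unique local mild solution in $\mathcal B_T$. It satisfies $\partial_xF(u)\in L^1(0,T;L^2)$ and the energy identity, and $T$ depends on $u_0$ only through $\|u_0\|_{\mathcal H}$. That argument does not use the dispersion, so it applies to every $\delta$. The energy identity and Gronwall's lemma give
$$\frac d{dt}\|u\|_2^2+2\|\partial_x^ju\|_2^2\le C\big(\|u(t)\|_2^2+\|u(t-\tau)\|_2^2\big),\qquad \|u\|_{\mathcal B_T}\le Ce^{CT}\|u_0\|_{\mathcal H}.\tag{2.1}$$
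Hence the solution is global.

### 2.2. The rescaled system

For $L\ge1$, the *rescaling of $u$ at $(x_0,t_0)$ with length $L$* is
$$v(y,t)=L^{-1/p}u(x_0+Ly,\,t_0+t).$$
With $\varepsilon=1/L$ and $D=\varepsilon\partial_y$, it solves
$$v_t+\partial_yF(v)+P(D)v=av+f,\tag{2.2}$$
where $f=-\lambda(x_0+Ly)v(y,t-\tau)$. In Sections 2 and 3, $f$ is an arbitrary locally square integrable source.

Rectangles $Q=I\times J$ are compact. A *solution on $Q$* is a distributional solution of (2.2) in $C(J;L^2(I))\cap L^2(J;H^j(I))$. Set
$$q=p+3,\qquad \eta(v)=\frac{v^2}2,\qquad G(v)=\frac{v^{p+2}}{p+2},$$
$$M(Q)=\sup_{t\in J}\int_Iv^2\,dy+\iint_Q\Big(\sum_{l=0}^j(D^lv)^2+|v|^{p+2}\Big).$$

By the Gagliardo–Nirenberg inequality, $v\in L^q(Q)$ and $\partial_yF(v)\in L^1(J;L^2(I))$. The product $vD^nv$ is a linear combination of the terms $D^{n-2l}[(D^lv)^2]$ with $0\le 2l\le n$. Mollifying in $y$, we obtain
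$$\frac d{dt}\int\eta(v)\Phi+\int(D^jv)^2\Phi=\int\big[\eta(v)\Phi_t+G(v)\Phi_y+(av+f)v\Phi\big]+\sum_{\substack{i\ge1,\ l\ge0\\ i+2l\le2j+1}}c_{il}\int(D^lv)^2D^i\Phi.\tag{2.3}$$
Here $\Phi$ is smooth and compactly supported in $y$, and absolutely continuous in $t$. The $c_{il}$ are bounded, and $c_{1j}$ is a multiple of $\delta$.

### 2.3. Nonlinear estimates

We fix an even smooth probability density $\rho$ supported in $[-1,1]$ and put $\rho_r=r^{-1}\rho(\cdot/r)$. Convolution in $y$ is written $\star$.

**Lemma 2.1.** *Let $J=[t_1,t_2]$, and let $I'$ be the closed $d$-neighbourhood of $I$, where $\varepsilon\le d\le\min\{1,|I|\}$. Let $v$ be a solution on $Q'=I'\times J$. With $Q=I\times J$ and $M'=M(Q')$,*
$$M(Q)\le C\Big(\int_{I'}v(t_1)^2+\iint_{Q'}f^2\Big)+\frac Cd\iint_{Q'}|v|^{p+2}+\frac{C\varepsilon}dM',\tag{2.4}$$
$$\iint_Q|v|^q\le\frac Cd\Big[M'^{3/2}(1+M')^{\frac p{2p+4}}+M'\iint_{Q'}|v|^{p+1}+M'\|f\|_{L^2(Q')}\Big].\tag{2.5}$$
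*The constant depends only on $j,p,a$ and on upper bounds for $|I|$ and $|J|$.*

*Proof.* Choose cutoffs $0\le\chi,\zeta\le1$ supported inside $I'$, with $\chi=1$ on $I$ and $\zeta=1$ within distance $d/4$ of $\operatorname{supp}\chi$. Their $i$-th derivatives can be taken $O(d^{-i})$.

Take $\Phi=\chi$ in (2.3) and apply Gronwall's lemma. Since $|I|\ge\varepsilon$, we also have $\int_I(D^lv)^2\le C\int_I(v^2+(D^jv)^2)$. This proves (2.4).

For (2.5), put
$$r=\tfrac14\varepsilon^2(1+M')^{-p/(p+2)},\qquad w=\zeta v,\qquad V=\int_{-\infty}^y\bar w,$$
where a bar denotes convolution with $\rho_r$. Then $|V|\le CM'^{1/2}$. On $\operatorname{supp}\chi$, equation (2.2) gives
$$V_t=-\overline{F(w)}-\varepsilon P_1(D)\bar w+S,\qquad |S|\le\frac Cd\int_{I'}\big(|v|^{p+1}+|v|+|f|\big)\,dy.$$
In $S$, the derivatives in $P_1(D)v$ have been moved onto $\zeta'$. Now take $\Phi=\chi V$ in (2.3) and integrate over $J$. The main term is
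$$\iint\chi\big[G(w)\bar w-\eta(w)\overline{F(w)}\big].\tag{2.6}$$
The terms containing $S$ or an undifferentiated $V$ are bounded by the right side of (2.5).

All other terms have the form $\varepsilon\iint\chi_1\,D^i\bar w\,(D^lw)^2$ with $i+2l\le2j$, where $\chi_1$ and its $D$-derivatives are bounded. If $i>j$, integrate by parts $i-j$ times. This leaves products $D^{i_1}\bar w\,D^{i_2}w\,D^{i_3}w$ with $i_1,i_2,i_3\le j$ and $i_1+i_2+i_3\le2j$. We have
$$\|D^{i_1}\bar w\|_\infty\le Cr^{-1/2}\|D^{i_1}w\|_2,\qquad \|D^iw\|_2\le\|w\|_2^{1-i/j}\|D^jw\|_2^{i/j}.$$
So these terms are at most
$$C\varepsilon r^{-1/2}M'^{3/2}\le CM'^{3/2}(1+M')^{\frac p{2p+4}}.$$

It remains to bound (2.6) from below. Since $p$ is odd, $wG(w)-\eta(w)F(w)=c_p|w|^q$ with $c_p=p/(2(p+1)(p+2))$. Write $\Delta_zw=w(\cdot+z)-w$. By Young's inequality, (2.6) is at least
$$\frac{c_p}2\iint\chi|w|^q-C\sup_{|z|\le r}\iint|\Delta_zw|^q.$$
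Let $k=(p+1)/2\le j$, so that $q=2k+2$. The inequalities $\|\Delta_zw\|_\infty^2\le|z|\,\|w_y\|_2^2$ and $\|w_y\|_2^k\le\|w\|_2^{k-1}\|\partial_y^kw\|_2$ give
$$\iint|\Delta_zw|^q\le4\Big(\frac r{\varepsilon^2}\Big)^k\int_J\|w\|_2^{2k}\|D^kw\|_2^2\,dt\le C\Big(\frac r{\varepsilon^2}\Big)^kM'^{k+1}\le CM'^{3/2}(1+M')^{\frac p{2p+4}}.$$
This proves (2.5). ∎

The first consequence is an interior bound that tolerates a very large energy nearby.

**Lemma 2.2.** *Let $Q$ lie in the interior of $Q^*$, and let $B>0$. There are $c,C>0$, independent of $\varepsilon$, such that every solution on $Q^*$ with*
$$\iint_{Q^*}(|v|^{p+1}+f^2)\le B,\qquad M(Q^*)\le e^{c/\varepsilon}$$
*satisfies $M(Q)\le C$.*

*Proof.* Let $Q_s\subset Q^*$ be $Q$ enlarged by $s$ on each side, for $0\le s\le s_0$ with $s_0$ small. Put $Y(s)=1+M(Q_s)$. By the Cauchy–Schwarz inequality and (2.5),
$$\iint_{Q_{s+d}}|v|^{p+2}\le B^{1/2}\Big(\iint_{Q_{s+d}}|v|^q\Big)^{1/2}\le Cd^{-1/2}\,Y(s+2d)^{1-\frac1{2p+4}}.$$
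Apply (2.4), starting from a time in the bottom strip of $Q_{s+d}$ at which $\int v^2\le C/d$. Young's inequality yields constants $C_1,N$ such that
$$Y(s)\le\tfrac14Y(s+2d)+C_1d^{-N}\qquad\text{if }d\ge C_1\varepsilon,\ s+2d\le s_0.$$
Thus $Y(s)\ge2^iY(0)$ implies $Y(s+2d_i)\ge2^{i+1}Y(0)$, where
$$d_i=C_1\varepsilon+\big(2^{1-i}C_1/Y(0)\big)^{1/N}.$$
If $Y(0)$ exceeds a fixed constant, we can take $\lfloor s_0/(4C_1\varepsilon)\rfloor$ such steps within $[0,s_0]$. For $c=s_0\log2/(4C_1)$ this contradicts the bound on $M(Q^*)$. ∎

The second consequence says that small solutions do not propagate.

**Lemma 2.3.** *Let $I$ lie in the interior of $I^*$, and let $J=[t_1,t_2]$. There are $c,C>0$, independent of $\varepsilon$, such that every solution with $M(I^*\times J)\le c$ satisfies*
$$M(I\times J)\le C(\varrho+e^{-c/\varepsilon}),\qquad\text{where }\ \varrho=\int_{I^*}v(t_1)^2+\iint_{I^*\times J}f^2 .$$

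*Proof.* Let $I_s\subset I^*$ be the $s$-neighbourhood of $I$. Suppose that $M(I_{s+2d}\times J)\le b$, with $\varrho\le b\le1$. By Hölder's inequality and (2.5),
$$\iint_{I_{s+d}\times J}|v|^{p+2}\le b^{\frac1{p+1}}\big(Cd^{-1}b^{3/2}\big)^{\frac p{p+1}}\le Cd^{-1}b^{5/4}.$$
Hence (2.4) gives
$$M(I_s\times J)\le C_2\big(\varrho+d^{-2}b^{5/4}+\varepsilon d^{-1}b\big).$$
This is at most $b/2$ if $b\ge6C_2\varrho$ and $d=C_3(\varepsilon+b^{1/8})$ with $C_3$ large.

Start from $b=c$ and repeat. The first $i$ steps use a total width of at most $C(i\varepsilon+c^{1/8})$. For small $c$, we can therefore continue until either $b<6C_2\varrho$ or the number of steps is a fixed multiple of $1/\varepsilon$. ∎

## 3. The large-amplitude limit

For $v,w\in\mathbb R$, set
$$\mathcal D(v,w)=(v-w)\big(G(v)-G(w)\big)-\big(\eta(v)-\eta(w)\big)\big(F(v)-F(w)\big).$$
Since $p$ is odd,
$$\mathcal D(v,w)=\frac12\int_w^v\!\!\int_w^v(s-s')(s^p-s'^p)\,ds\,ds'\ge c|v-w|^q.\tag{3.1}$$

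### 3.1. Compactness

We use the following Lipschitz truncation theorem ([1]; see the proof in [9, Section 6.6.3]). If $V\in W^{1,1}(\mathbb R^2)$ and $\Lambda>0$, then $V$ agrees with a $C\Lambda$-Lipschitz function outside a set of measure at most $C\Lambda^{-1}\int_{|\nabla V|>\Lambda}|\nabla V|$.

**Proposition 3.1.** *Let $\mathcal O\subset\mathbb R^2$ be open and $\varepsilon_n\to0$. Suppose that, on each rectangle $Q\subset\mathcal O$ and for large $n$, $v_n$ is a solution with parameters $\varepsilon_n,\delta_n$ and source $f_n$. Suppose also that $M_n(Q)+\|f_n\|_{L^2(Q)}$ is bounded. Then, along a subsequence, $f_n\rightharpoonup f$ in $L^2_{loc}$ and $v_n\to v$ in $L^s_{loc}$ for every $s<q$. Moreover $v\in L^q_{loc}$ and*
$$v_t+\partial_yF(v)=av+f,\qquad \partial_t\eta(v)+\partial_yG(v)\le(av+f)v\qquad\text{in }\mathcal O.\tag{3.2}$$

*Proof.* All statements are local. By (2.5), $v_n$ is bounded in $L^q$.

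**Step 1: Lipschitz test functions.** Let $h_n=\varepsilon_n^{1/(2j+1)}$, and let a bar denote convolution with $\rho_{h_n\varepsilon_n}$. For $|z|\le h_n\varepsilon_n$ we have $\|\Delta_zv_n\|_{L^2}\le Ch_n$. In view of the $L^q$ bound, each of $v_n$, $\eta(v_n)$, $F(v_n)$ and $G(v_n)$ differs from its mollification by $o(1)$ in $L^1$.

Let $\Phi$ be Lipschitz and supported in a fixed compact set. Then $|D^i\bar\Phi|\le Ch_n\operatorname{Lip}\Phi$ for $1\le i\le2j+1$. Using $\bar\Phi$ in (2.3), we get
$$\Big|\iint\eta(v_n)\Phi_t+G(v_n)\Phi_y\Big|\le C\|\Phi\|_\infty+o(1)\operatorname{Lip}\Phi.\tag{3.3}$$

**Step 2: If $z_n\to0$, then $\Delta_{z_n}v_n\to0$ in measure.** Write $\Delta=\Delta_{z_n}$. Fix $\chi\in C_c^\infty(\mathcal O)$ and put
$$V_n=\chi\int_y^{y+z_n}\bar v_n.$$
Then $\|V_n\|_\infty\le C|z_n|^{1/2}$. Since $\|\varepsilon_nP_1(D)\bar v_n\|_{L^2}\le Ch_n$, equation (2.2) gives
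$$\partial_yV_n=\chi\Delta\bar v_n+o(1)\ \text{ in }L^\infty,\qquad \partial_tV_n=-\chi\Delta\overline{F(v_n)}+o(1)\ \text{ in }L^2.\tag{3.4}$$
As $q/(p+1)\le2$, the functions $Z_n=|\partial_yV_n|+|\partial_tV_n|^{1/(p+1)}$ are bounded in $L^q$.

Apply the truncation theorem in the variables $(y,\Lambda^pt)$, and cut the result at the heights $\pm\|V_n\|_\infty$. We obtain $\Phi_n$ with
$$\|\Phi_n\|_\infty\le\|V_n\|_\infty,\qquad|\partial_y\Phi_n|\le C\Lambda,\qquad|\partial_t\Phi_n|\le C\Lambda^{p+1}.$$
It equals $V_n$ outside a set $B_n$ of measure at most
$$b_n(\Lambda)=C\iint_{Z_n>\Lambda/2}(Z_n/\Lambda)^{p+1}.$$
By Fubini's theorem, $\int_0^\infty\Lambda^qb_n(\Lambda)\,d\Lambda/\Lambda\le C\iint Z_n^q\le C$. Given $\Lambda_1>e$, we can thus choose $\Lambda=\Lambda_n\in[1,\Lambda_1]$ with $\Lambda^q|B_n|\le C/\log\Lambda_1$.

Apply (3.3) to $\chi\Phi_n$ and to its translate. This gives
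$$\iint H_n\to0,\qquad H_n=\chi\big(\Delta\eta(v_n)\,\partial_t\Phi_n+\Delta G(v_n)\,\partial_y\Phi_n\big).$$
By Hölder's inequality,
$$\iint_{B_n}|H_n|\le C\big(\Lambda^{p+1}|B_n|^{(p+1)/q}+\Lambda|B_n|^{1/q}\big)\le C(\log\Lambda_1)^{-1/q}.$$
Let $\mathcal D_n=\mathcal D(v_n(\cdot+z_n),v_n)$. Outside $B_n$, (3.4) shows that $H_n-\chi^2\mathcal D_n\to0$ in measure. For fixed $\Lambda_1$, the functions $H_n$ are bounded in $L^{q/(q-1)}$ and hence equi-integrable. Therefore
$$\limsup_n\iint\chi^2\min\{\mathcal D_n,1\}\le C(\log\Lambda_1)^{-1/q}.$$
Letting $\Lambda_1\to\infty$ and using (3.1) proves the claim.

**Step 3: Conclusion.** Step 2 applies to every subsequence. Together with the $L^q$ bound, it shows that $\rho_r\star v_n-v_n\to0$ in $L^2$ as $r\to0$, uniformly in $n$. For fixed $r$, equation (2.2) shows that $\rho_r\star v_n$ is bounded in $L^\infty\cap W^{1,1}$. Hence $(v_n)$ is precompact in $L^2$, and so in $L^s$ for $s<q$. Passing to the limit in (2.2) and (2.3) gives (3.2). ∎

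### 3.2. The potential is a viscosity subsolution

**Lemma 3.2.** *Let $v\in L^q_{loc}$ and $f\in L^2_{loc}$ satisfy (3.2). Let $U,S\in C(\mathcal O)$ satisfy $U_y=-v$ and $U_t=F(v)+S$. If $\varphi\in C^1$ and $U-\varphi$ has a local maximum at a point, then $\varphi_t\le F(\varphi_y)+S$ at that point.*

*Proof.* We may assume that the maximum is strict and equal to zero. Suppose that $b=\varphi_t-F(\varphi_y)-S>0$ at the point, and let $v_0$ be the value of $-\varphi_y$ there.

Let $\Psi=(U-\varphi+h)_+$ near the point, extended by zero. The set $B=\{\Psi>0\}$ shrinks to the point as $h\downarrow0$. Uniformly on $B$,
$$\Psi_y=-(v-v_0)+o(1),\qquad\Psi_t=F(v)-F(v_0)-b+o(1).$$
Define $Y$ by $Y^q=|B|^{-1}\iint_B|v-v_0|^q$. Since $\iint\Psi_t=0$, the number $Y$ stays above a positive constant.

Put $\eta_0=(v-v_0)^2/2$ and $G_0=G(v)-G(v_0)-v_0(F(v)-F(v_0))$. With $g=av+f$, (3.2) gives
$$\partial_t\eta_0+\partial_yG_0\le g\,(v-v_0).$$
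We may test this with $\Psi$, by mollification, because $\Psi_y\in L^q$ and $\Psi_t\in L^{q/(q-2)}$. The result is
$$\iint_B\big(\mathcal D(v,v_0)+b\eta_0\big)\le o(1)|B|Y^{p+2}+\iint g\,(v-v_0)\Psi.$$
Let $1/s=1/2-1/q$. The Sobolev inequality in the plane gives
$$\|\Psi\|_s\le C\|\nabla\Psi\|_{q/(q-1)}\le C|B|^{1-1/q}Y^{p+1}.$$
So the last integral is at most $C\|g\|_{L^2(B)}|B|Y^{p+2}$. By (3.1), $Y^q\le o(1)Y^{q-1}$. This contradicts the lower bound on $Y$. ∎

## 4. Boundedness and exponential stabilization: Below the threshold

In Sections 4.1 and 4.2 we assume (1.3). For a kernel $\sigma$ on $(0,\infty)$, write $\sigma*U(t)=\int_0^\infty\sigma(s)U(t-s)\,ds$. Set
$$\mathcal TU=U_t-aU+\lambda U(t-\tau).$$

### 4.1. A Liouville theorem

By (1.3) there is $\mu>0$ such that $b=a+\mu$ satisfies $b\tau\le\theta_p$ and $\lambda=be^{-\mu\tau}$. With $\beta(s)=be^{-\mu s}\mathbf 1_{(0,\tau)}(s)$,
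$$\mathcal TU=(\partial_t+\mu)(U-\beta*U).\tag{4.1}$$
Since $b\tau<1$, a Neumann series inverts $\mathcal T$ on functions bounded on $(-\infty,0)$. The inverse is convolution with a kernel $\mathcal G$ such that $0\le\mathcal G(s)\le e^{-\mu s}/(1-b\tau)$.

**Lemma 4.1.** *There are an integrable, exponentially decaying kernel $\sigma\ge0$ and a bounded function $\kappa\ge0$ such that, with $\omega=\kappa\sigma$,*
$$\int\kappa^{1+1/p}\sigma\le1,\qquad\Omega:=\int\omega<1,\qquad\int\sigma<1,\tag{4.2}$$
*and, for bounded $U$,*
$$(\partial_t+\mu)(U-\omega*U)=\mathcal TU-\sigma*\mathcal TU.\tag{4.3}$$

*Proof.* For $0\le s\le\tau$, define $\kappa(s)\ge1$ by
$$\kappa-1-\log\kappa=pbs,$$
and put $\kappa=0$ for $s>\tau$. The condition $b\tau\le\theta_p$ is equivalent to $\kappa(\tau)\le p+1$.

Let $\sigma=e^{-\mu s}\tilde\sigma$, where
$$\tilde\sigma=\tfrac1p\kappa'\kappa^{-1-1/p}\ \text{ on }(0,\tau),\qquad\tilde\sigma(s)=b\int_{s-\tau}^s\tilde\sigma\ \text{ for }s>\tau.$$
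The Volterra equation has a nonnegative solution, which decays exponentially because $b\tau<1$. We have
$$\int\omega<\int\kappa^{1+1/p}\sigma\le\frac{\kappa(\tau)-1}p\le1.$$

On $(0,\tau)$,
$$(\kappa-1)\tilde\sigma=b\kappa^{-1/p}=b\Big(1-\int_0^s\tilde\sigma\Big).$$
Together with the Volterra equation, this says that $\omega=\sigma+\beta-\sigma*\beta$ on $(0,\infty)$. Now (4.3) follows from (4.1). Finally, $(1-\int\sigma)(1-\int\beta)=1-\Omega>0$, so $\int\sigma<1$. ∎

**Proposition 4.2.** *Let $v$ be defined on $\mathbb R\times(-\infty,0)$. Suppose that $\|v(t)\|_{ul}$ is bounded and that the integrals of $|v|^q$ over unit squares are bounded. Assume one of the following:*

1. *$v$ satisfies (3.2) with $f=-\lambda v(\cdot,t-\tau)$;*
2. *$p=1$, $\mathcal Tv+vv_y=v_{yy}$, and the integrals of $v_y^2$ over unit squares are bounded.*

*Then $v=0$.*

*Proof.* **Step 1: A bounded potential.** Let $\mathcal F=F(v)$ in case 1 and $\mathcal F=F(v)-v_y$ in case 2. In both cases $\mathcal Tv=-\mathcal F_y$. Let $K$ be the bounded, compactly supported function with $\partial_y(K\star w)=w-\rho\star w$ for all $w$. Put
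$$U=\mathcal G*(\rho\star\mathcal F)-K\star v.$$
Then $U$ is bounded. Since $\rho\star v$ is bounded, it equals $-\partial_y\,\mathcal G*(\rho\star\mathcal F)$. Hence
$$U_y=-v,\qquad\mathcal TU=\mathcal F.$$
The first identity makes $U$ uniformly Hölder continuous in $y$. The second makes each $\rho_r\star U$ uniformly Hölder continuous in $t$. So $U$ is uniformly continuous.

**Step 2: Case 1.** Let $U^r$ be a mollification of $U$ at scale $r$ in $(y,t)$ that uses only past times. Jensen's inequality gives $\mathcal TU^r\ge F(U^r_y)\ge0$. Since $\mathcal G\ge0$, it follows that $U\ge0$.

Put $\varphi=\omega*U^r$. By Hölder's inequality and (4.2), $F(\varphi_y)\le\sigma*F(U_y^r)$. Thus (4.3) gives
$$\varphi_t+\mu\varphi\ge F(\varphi_y)+bU^r-\lambda U^r(t-\tau).$$
For $h>0$, the function $U-\varphi-h\big(\sqrt{1+y^2}+|t|+|t|^{-1}\big)$ attains its maximum. At the maximum point, Lemma 3.2 gives
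$$\varphi_t\le F(\varphi_y)+aU-\lambda U(t-\tau)+C_rh.$$
Subtracting, we find $\mu(U-\varphi)\le C\|U-U^r\|_\infty+C_rh$ there. Letting $h\to0$,
$$\mu(1-\Omega)\sup U\le\mu\sup(U-\varphi)\le C\|U-U^r\|_\infty.$$
Letting $r\to0$ gives $U=0$.

**Step 3: Case 2.** We use a Cole–Hopf type function of $Z=U-\omega*U$. Put
$$k=\frac1{1-\Omega},\qquad\Theta(Z)=\frac{e^{kZ}-1-kZ}k\ge0.$$
Multiplying (4.3) by $e^{kZ}-1$ gives
$$\partial_t\Theta(Z)+\mu Z(e^{kZ}-1)+\tfrac12(v^2-\sigma*v^2)+\partial_y\big[(e^{kZ}-1)(v-\sigma*v)\big]=e^{kZ}\mathcal Q,\tag{4.4}$$
where
$$\mathcal Q=\tfrac12(v^2-\sigma*v^2)-k(v-\omega*v)(v-\sigma*v).$$

We claim that $\mathcal Q\le0$. Let $s_\pm=\frac12(\omega*v\pm\sigma*v)$. By (4.2), the Gram matrix of $\kappa$ and $1$ in $L^2(\sigma\,ds)$ is at most $\begin{pmatrix}1&\Omega\\ \Omega&1\end{pmatrix}$. Bessel's inequality therefore gives
$$\tfrac12\,\sigma*v^2\ge\frac{s_+^2}{1+\Omega}+\frac{s_-^2}{1-\Omega}.$$
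Since $(v-\omega*v)(v-\sigma*v)=(v-s_+)^2-s_-^2$, we obtain
$$\mathcal Q\le\frac{v^2}2-\frac{s_+^2}{1+\Omega}-\frac{(v-s_+)^2}{1-\Omega}\le0,$$
where the last step is the Cauchy–Schwarz inequality.

Integrate (4.4) against $W=e^{h(t-|y|)}$ over $t<0$. The boundary term at $t=0$ is nonnegative, $Z$ is bounded, and
$$\iint W\,\sigma*v^2\le\Big(\int\sigma e^{hs}ds\Big)\iint Wv^2.$$
Since $\int\sigma<1$, for small $h$ we get
$$c\iint W(Z^2+v^2)\le Ch\iint W(Z^2+v^2),$$
with $c,C$ independent of $h$. Hence $v=0$. ∎

### 4.2. Ultimate boundedness

*Proof of Theorem 1.2.* For $t\ge1$, let $Y(L,t)$ be the supremum over $x_0$ of $M([0,1]\times[-1,0])$, computed for the rescaling at $(x_0,t)$ with length $L$. By scaling,
$$Y(2L,t)\le2^{-2/p}Y(L,t),\qquad Y(L,t)\le16\,Y(2L,t).$$

We claim that there are $T\geq1$ and a power of two $L_0\geq 2$, independent of $u$ and $\delta$, with the following property:
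$$L\ge L_0,\quad t\ge T+1,\quad\sup_{t-T\le s\le t}Y(L,s)\le1\quad\Longrightarrow\quad Y(L,t)\le\tfrac1{16}.\tag{4.5}$$
Otherwise there are rescalings $v_n$ with $\varepsilon_n\to0$ such that $M_n\le1$ on all unit squares in $\mathbb R\times[-n,0]$, while $M_n([0,1]\times[-1,0])>1/16$. By (2.5), the $L^q$ norms of $v_n$ on unit squares are uniformly bounded up to $t=0$. Propositions 3.1 and 4.2 then give $v_n\to0$ in $L^{p+2}([-1,2]\times[-2,0])$ along a subsequence. Now (2.4), with $d=1$ and a suitable $t_1\in[-2,-1]$, gives $M_n([0,1]\times[-1,0])\to0$. This contradiction proves (4.5).

Let $L(t)\ge1$ be the least power of two with $Y(L(t),t)\le1$. By (2.1), it is locally bounded, and on $[1,T+1]$ it is at most $C(1+\|u_0\|_{\mathcal H})^N$. By (4.5),
$$L(t)\le\max\Big\{L_0,\ \tfrac12\sup_{[t-T,t]}L\Big\}\qquad(t\ge T+1).$$
So the suprema $L^{(i)}$ of $L$ over $[1+iT,1+(i+1)T]$ satisfy $L^{(i+1)}\le\max\{L_0,L^{(i)}/2\}$. We conclude that
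$$Y(L_0,t)\le1\qquad\text{for }t\ge t_*:=C\log(2+\|u_0\|_{\mathcal H}).\tag{4.6}$$
In particular $\|u(t)\|_{ul}^2\le L_0^{1+2/p}$ for $t\ge t_*$. ∎

### 4.3. Linear system

The substitution
$$u(x,t)=a^{\frac{2j-1}{2jp}}\,\tilde u\big(a^{\frac1{2j}}x,\,at\big)\tag{4.7}$$
turns (1.1) with constant $\lambda$ into the same system with parameters $(1,\theta,\ell)$ in place of $(a,\tau,\lambda)$, and with $\delta=a^{1/(2j)}$.

**Lemma 4.3.** *Let $a=1$ and $1<\lambda<1/\tau$. There are $\delta_0,\nu,C>0$ such that, for $|\delta|\le\delta_0$ and all $T>0$, the solution of $\mathcal Tw+P(\partial_x)w=g$ with zero history satisfies*
$$\|e^{\nu t}w\|_{L^2(0,T;H^j)}\le C\|e^{\nu t}g\|_{L^2(0,T;H^{-j})}.$$

*Proof.* The Fourier–Laplace symbol is
$$z+\xi^{2j}-i\delta\xi^{2j+1}-1+\lambda e^{-z\tau}.$$
For $\delta=0$ it has no zero with $\operatorname{Re}z\ge0$. Indeed, the imaginary part gives $|\operatorname{Im}z|\le\lambda\tau|\operatorname{Im}z|$, so such a zero is real. But $z+\lambda e^{-z\tau}\ge\lambda>1$ for $z\ge0$.

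For $\operatorname{Re}z\ge-1$, the real part of the symbol is at least $\xi^{2j}-C$. For bounded $\xi$, its modulus tends to infinity with $|z|$. By compactness, the modulus is at least $c(1+\xi^{2j})$ when $\operatorname{Re}z\ge-\nu$ and $|\delta|\le\delta_0$, with $\nu$ and $\delta_0$ small. Extend $g$ by zero after $T$ and apply Plancherel's theorem. ∎

Let $\vartheta$ be a smooth function with $\vartheta=0$ on $(-\infty,0]$ and $\vartheta=1$ on $[1,\infty)$.

*Proof of Corollary 1.4.* Use (4.7). If $u$ solves the linearized system, then $w=\vartheta(t)u$ has zero history. Its source is supported in $[0,1+\tau]$ and is bounded in $L^2$ by $C\|u_0\|_{\mathcal H}$. Lemma 4.3 bounds $e^{\nu t}u$ in $L^2(0,\infty;L^2)$ by $C\|u_0\|_{\mathcal H}$. Then (2.1) gives $\|u(t)\|_2\le Ce^{-\nu t}\|u_0\|_{\mathcal H}$. The growing solutions are provided by Theorem 1.1. ∎

### 4.4. Nonlinear system: the KdV–Burgers case

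*Proof of Theorem 1.3.* By (4.7), we may take $a=1$ and $\delta$ small.

**Step 1: Solutions become locally small.** We claim that for every $\gamma>0$ there are $\delta_1,T_1>0$, independent of $u$, such that
$$\|u(t)\|_{ul}\le\gamma\qquad\text{if }|\delta|\le\delta_1,\ t\ge t_1:=t_*+T_1.\tag{4.8}$$
Otherwise (4.6) gives translates $v_n$ of solutions, with $\varepsilon=1$ and $\delta_n\to0$, such that $M_n\le C$ on unit squares in $\mathbb R\times[-n,0]$ and $\int_0^1v_n(y,0)^2dy>\gamma^2$.

By the Gagliardo–Nirenberg inequality, $v_n$ is bounded in $L^6$ on these squares. By the Aubin–Lions lemma, a subsequence converges in $L^4$ on bounded subsets of $\{t\le0\}$. The limit falls under case 2 of Proposition 4.2, so it is zero.

Use (2.3) on $[-1,0]$, with a fixed $\Phi\ge0$ that vanishes at $t=-1$ and equals one on $[0,1]\times\{0\}$. On the right side, the only term containing $(\partial_yv_n)^2$ carries the factor $\delta_n$. So $\int_0^1v_n(y,0)^2dy\to0$, which is a contradiction.

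**Step 2: Decay.** Put $w=\vartheta(t-t_1)u$. Then
$$\mathcal Tw+P(\partial_x)w=-\tfrac12\partial_x(uw)+g_0.$$
Here $g_0$ is supported in $[t_1,t_1+1+\tau]$, and $\|g_0(t)\|_2\le Ce^{Ct_1}\|u_0\|_{\mathcal H}$. Summing over unit intervals and using (4.8), we have $\|uw\|_2\le C\gamma\|w\|_{H^1}$.

Fix $\gamma$ so small that this term is absorbed in Lemma 4.3. Letting $T\to\infty$ gives
$$\|e^{\nu t}u\|_{L^2(0,\infty;L^2)}\le Ce^{Ct_1}\|u_0\|_{\mathcal H}.$$
By (2.1), the same bound holds for $\sup_te^{\nu t}\|u(t)\|_2$. Finally, $e^{Ct_1}\le C(1+\|u_0\|_{\mathcal H})^N$. ∎

## 5. Exponential growth: Above the threshold

In this section the hypotheses of Theorem 1.1 hold. The reflection $u\mapsto-u(-x,t)$ replaces $\delta$ by $-\delta$ and $\lambda(x)$ by $\lambda(-x)$. So we may assume $\int\phi(x,0)\,dx>0$. Let
$$F^*(c)=\sup_v\big(cv-F(v)\big)=\frac p{p+1}|c|^{1+1/p},\qquad\psi(x)=\frac1{1+e^{-x}}.$$
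Note that $|\psi^{(i)}|\le C_i\psi'\le C_i\psi$ for $i\ge1$.

### 5.1. The front and the mass ahead of a point

For a small $\alpha\in(0,1)$, we define the position of the front by
$$X(t)=\frac1\alpha\log\Big(1+\sup_{-\tau\le s\le t}\int e^{\alpha x}u(x,s)^2dx\Big)\qquad(t\ge0),$$
and we put $X(t)=X(0)$ for $t<0$. Let $e_i(t)=\int_i^{i+1}u(x,t)^2dx$.

**Lemma 5.1.** *If $\alpha=\alpha(j,p)$ is small, then $X$ is finite, continuous and nondecreasing. For $0\le t'\le t$,*
$$e^{\alpha X(t)}\le e^{\alpha X(t')}+C\int_{t'}^t\Big(e^{\alpha X(s)}+\sum_{i\in\mathbb Z}e^{\alpha i}e_i(s)^{p+1}\Big)ds.\tag{5.1}$$

*Proof.* Use (2.3) with $\varepsilon=1$ and the bounded weight $\Phi=e^{\alpha R}\psi(\alpha(x-R))$, which is admissible by approximation. It satisfies $|\Phi^{(i)}|\le C\alpha\Phi$ for $i\geq1$. Since $p<2j$,
$$\int_i^{i+1}|u|^{p+2}\le C\|u\|_{H^j(i,i+1)}\,e_i^{(p+1)/2}\le\|u\|^2_{H^j(i,i+1)}+Ce_i^{p+1}.$$
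For small $\alpha$, interpolation on unit intervals lets the dissipation absorb all derivative terms. Hence
$$\frac d{dt}\int\Phi u^2\le C\int\Phi\big(u(t)^2+u(t-\tau)^2\big)+C\sum_i\Phi(i)e_i^{p+1}.$$
We have $e_i^p\le\|u\|_2^{2p}$, so Gronwall's lemma gives a bound independent of $R$. Letting $R\to\infty$ gives finiteness and (5.1). We choose $\alpha$ so small that the same bound holds with $2\alpha$. This controls the tails and gives continuity. ∎

The mass ahead of $x$ is
$$\mathcal U(x,t)=\int\psi(x'-x)u(x',t)\,dx'.$$
By the Cauchy–Schwarz inequality,
$$\int\psi(x'-x)|u(x',t)|\,dx'\le Ce^{\alpha(X(t)-x)/2}.\tag{5.2}$$
Testing the equation with $\psi=\psi(x'-x)$ gives
$$\mathcal U_x=-\int\psi'u,\qquad\mathcal U_t=a\,\mathcal U+\int\psi'\big(F(u)+O(|u|)\big)-\int\psi\,\lambda\,u(t-\tau).\tag{5.3}$$

Large data launch a fast front. Indeed, choose $x_1$ and $c_1>0$, independent of $A$, with $\mathcal U(x_1,0)\ge c_1A$. For $t\le\tau$, the last term in (5.3) is $O(A)$. So for large $A$,
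$$(\partial_t+A^{1/2}\partial_x)\,\mathcal U\ge a\,\mathcal U-F^*(A^{1/2}+C)-CA\ge a\,\mathcal U-CA.$$
Hence $\mathcal U(x_1+A^{1/2}t_1,t_1)\ge c_1A/2$ for a fixed small $t_1\in(0,1]$. By (5.2) and the definition of $X$,
$$X(t_1)\ge cA^{1/2},\qquad X(0)\le C\log A.\tag{5.4}$$

### 5.2. The zone without feedback

From now on, $\mathcal O=\{(y,t):y>t-\tau\}$.

**Lemma 5.2.** *Let $v\in L^q_{loc}(\mathcal O)$ satisfy (3.2) with $f=0$. Let $U\in C(\mathcal O)$ satisfy*
$$U_y=-v,\qquad U_t=F(v)+aU,\qquad0\le U\le F^*(1)/a,\qquad U=0\ \text{ for }y>t.$$
*Then $U=0$ for $y>t-\tau+\theta_p/a$.*

*Proof.* The concave function $H(s)=s-F(s)$ has its maximum $F^*(1)$ at $s=1$. It vanishes at $s_p=(p+1)^{1/p}\le2$.

Fix $0<\tau'<\tau$. Since $U_t\ge aU$, we have $U\le e^{-a(\tau-\tau')}F^*(1)/a$ for $y\ge t-\tau'$. So in that region $U<w_1:=(F^*(1)-\gamma)/a$ for some $\gamma>0$.

For $0\le w\le w_1$, let $s(w)\in[1,s_p]$ solve $H(s)=aw+\gamma$. Changing variables,
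$$\int_0^{w_1}\frac{dw}{s(w)}\le\frac1a\int_1^{s_p}\frac{s^p-1}s\,ds=\frac{\theta_p}a.\tag{5.5}$$
For $K\ge4a$, put $s_K(w)=\min\{Kw,s(w)\}$. If $s_K\ge1$, then $H(s_K)\ge aw+\gamma$. If $s_K<1$, then $H(s_K)\ge s_K/2$ and $aw\le s_K/4$. In both cases
$$H(s_K(w))-aw\ge c\,s_K(w),\qquad c=\min\{\gamma/2,1/4\}.\tag{5.6}$$

Let $B(w)=-\int_w^{w_1}dw'/s_K(w')$. Then $B\le0$ and $B(0+)=-\infty$. For $0<h<c$, consider
$$B(U)+y-t-h\sqrt{1+t^2}\qquad\text{on }\{U>0,\ y\ge t-\tau'\}.$$
If this set is not empty, the function attains its maximum.

Suppose that the maximum point has $y>t-\tau'$. Then $U$ is touched from above there by
$$\varphi=B^{-1}\big(\text{const}-y+t+h\sqrt{1+t^2}\big).$$
At that point $\varphi_y=-s_K(U)$ and $\varphi_t\ge(1-h)s_K(U)$. Lemma 3.2 gives $H(s_K)-aU\le hs_K$, which contradicts (5.6).

So the maximum lies on $y=t-\tau'$. Letting $h\to0$, we get $B(U)+y-t\le-\tau'$ on the whole set. Letting $K\to\infty$ and using (5.5) gives $y-t\le-\tau'+\theta_p/a$ there. Finally let $\tau'\uparrow\tau$. ∎

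### 5.3. The front accelerates

**Proposition 5.3.** *There are $n\in\mathbb N$ and $A_0$ with the following property. If $\nu=n^{-3}$ and $A\ge A_0$, then no $t_0\ge0$ maximizes $e^{-\nu t}X(t)$ over $[0,t_0+n]$.*

*Proof.* Suppose that, for every $n$, such a $t_0$ exists for arbitrarily large $A$.

**Step 1: Rescaling.** Put $L=\nu X(t_0)$. By maximality and (5.4), $L\ge c\nu A^{1/2}e^{\nu t_0}$. By (2.1), $\|u\|_{\mathcal B_{t_0+n}}\le C_nL^{N_n}$, with constants depending on $n$ but not on $A$ or $t_0$. We can therefore choose $A=A_n$ so large that, as $n\to\infty$,
$$L\to\infty,\qquad\|u\|_{\mathcal B_{t_0+n}}\le e^{o(L)},\qquad X(0)=o(L).\tag{5.7}$$
For large $n$ we then have
$$X(t_0+t)\le X(t_0)+L\,(t+1/n)\qquad\text{for }|t|\le n.\tag{5.8}$$
For $t\ge-t_0$, this follows from maximality and $e^{\nu t}-1\le\nu t+\nu^2t^2$. For $t<-t_0$, it follows from $X(t_0)=n^3L$ and $X(0)=o(L)$.

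Let $v_n$ be the rescaling at $(X(t_0),t_0)$ with length $L$, and let $f_n$ be its source. Put
$$U_n(y,t)=L^{-1-1/p}\,\mathcal U\big(X(t_0)+Ly,\,t_0+t\big).$$
For $t<-t_0$, set $v_n=f_n=0$ and $U_n(y,t)=U_n(y,-t_0)$. The initial datum is supported near $y=-n^3$. So on any fixed rectangle, $v_n$ is a solution for large $n$.

By (5.8), (5.2) and the definition of $X$, we have two smallness statements.

- On compact subsets of $\{y>t\}$, both $U_n$ and $\sup_t\int v_n^2\,dy$ are $O(e^{-cL})$.
- On compact subsets of $\mathcal O$, both $\|f_n\|_{L^2}$ and the last term of (5.3) are $O(e^{-cL})$.

Let a bar denote convolution with $L\psi'(L\,\cdot)$. Locally uniformly in $\mathcal O$, (5.3) becomes
$$\partial_yU_n=-\bar v_n+o(1),\qquad\partial_tU_n=aU_n+\overline{F(v_n)}+O\big(L^{-1}\overline{|v_n|}\big)+o(1).\tag{5.9}$$

**Step 2: Bounds on $U_n$.** For each fixed $c\ge0$, (5.9) implies
$$(\partial_t+c\,\partial_y)U_n\ge aU_n-F^*(c)-o(1).$$
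Thus, up to $o(1)$, the function $e^{-at}(U_n-F^*(c)/a)$ is nondecreasing along segments of speed $c$ in $\mathcal O$.

From any point of $\mathcal O$, the backward segment of speed $0$ stays in $\mathcal O$ and enters $\{y>t\}$, where $U_n\to0$. So does the forward segment of any speed $c>1$. Letting $c\downarrow1$, we conclude that
$$-o(1)\le U_n\le F^*(1)/a+o(1)\qquad\text{locally uniformly in }\mathcal O.$$

**Step 3: The limit.** Integrate the second relation of (5.9) over a rectangle in $\mathcal O$. By Step 2, $v_n$ is bounded in $L^{p+1}_{loc}(\mathcal O)$. By (5.7), $M_n\le e^{o(L)}$ on each rectangle. So Lemma 2.2 bounds $M_n$ on every rectangle in $\mathcal O$.

Proposition 3.1 now gives a limit $v$, with $f=0$. The tails of $\psi'$ decay exponentially, so (5.7) also gives $\bar v_n\to v$ and $\overline{F(v_n)}\to F(v)$ in $L^1_{loc}$. Hence a weak-$*$ limit $U$ of $U_n$ satisfies $U_y=-v$ and $U_t=F(v)+aU$. It is continuous, because locally $v\in L^\infty_tL^2_y$ and $F(v)\in L^1$. By Lemma 5.2,
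$$v=0\quad\text{for }y>t-4\gamma,\qquad\text{where }4\gamma:=\tau-\theta_p/a>0.$$

**Step 4: Contradiction.** Let $J=[-4\gamma,0]$, $I=[-2\gamma,2\gamma]$ and $I^*=[-3\gamma,3\gamma]$. In a neighbourhood of $I^*\times J$, we have $v_n\to0$ in $L^{p+2}$, and the source is exponentially small. So is the energy at $t=-4\gamma$, by Step 1. Thus (2.4) gives $M_n(I^*\times J)\to0$. Lemma 2.3 improves this to $M_n(I\times J)\le Ce^{-cL}$.

Let $t'=\max\{0,t_0-4\gamma\}$ and $t'\le s\le t_0$. In the original variables, the last estimate gives $e_i(s)\le1$ for $|i-X(t_0)|\le\gamma L$ and large $n$. For $i\ge X(t_0)$, the same bound follows from the definition of $X$. Using (5.7) for the remaining indices,
$$\sum_ie^{\alpha i}e_i(s)^{p+1}\le e^{\alpha X(s)}+e^{\alpha(X(t_0)-\gamma L)+o(L)}.$$
By (5.8), $X(t')\le X(t_0)-3\gamma L$. So (5.1) and Gronwall's lemma yield
$$X(t_0)\le X(t_0)-\gamma L+o(L),$$
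which is impossible. ∎

*Proof of Theorem 1.1.* Take $n$, $\nu$ and $A\ge A_0$ from Proposition 5.3, and let $t\ge n+1$. A maximizer $t_0$ of $e^{-\nu s}X(s)$ over $[0,t]$ must satisfy $t_0>t-n$. Hence
$$X(t)\ge X(t_0)\ge e^\nu X(t-n-1).$$
Iterating gives $X(t)\ge ce^{\nu t}$. On the other hand, (5.1) and Gronwall's lemma give
$$(1-e^{-\nu})X(t)\le X(t)-X(t-n-1)\le C\int_{t-n-1}^t\big(1+\|u(s)\|_{ul}^{2p}\big)ds.$$
Therefore, for all large $t$,
$$ce^{\nu t/(2p)}\le\sup_{t\le s\le t+n+1}\|u(s)\|_{ul}\le C\sup_{t-\tau\le s\le t}\|u(s)\|_2,$$
where the last inequality is (2.1). The theorem follows with $\nu_0=\nu/(2p)$. ∎

## 6. Concluding remarks

The nonlinearity of (1.1) does not appear in the energy identity. It nevertheless determines the admissible delay, because it carries large waves away from the place where the feedback will act.

### 6.1. Weak versus strong amplification

The smallness of $a$ in Theorem 1.3 cannot be dropped. Let $j=1$, $a\tau=\theta$ and $a>(\pi/\theta)^2$. The frequency defined by $\xi^3\tau=\pi$ then satisfies $\xi^2<a$. With $z=s+i\xi^3$, the characteristic equation becomes
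$$s+\xi^2-a-\lambda e^{-s\tau}=0,$$
which has a positive root for every $\lambda\ge0$. For $\lambda<0$, the frequency $\xi=0$ is unstable. So no constant gain stabilizes even the linearized system. Theorem 1.2 still applies in this situation when (1.3) holds.

### 6.2. Open cases

We do not treat the endpoint $a\tau=\theta_p$, even exponents $p$, or dissipation of order lower than $2j$. For even $p$, inequality (3.1) fails. With weaker dissipation, the term $(D^jv)^2D\Phi$ in (2.3) is no longer controlled by the dissipation.

For $j\ge2$ we obtain the sharp threshold for boundedness, but we do not prove decay to zero below it, since identity (4.4) relies on second-order dissipation. Finally, Theorem 1.1 concerns feedbacks of the form $\lambda(x)u(x,t-\tau)$. It does not cover nonlocal or predictor feedbacks, which can act ahead of the front.

## References

[1] E. Acerbi, N. Fusco, Semicontinuity problems in the calculus of variations, *Arch. Rational Mech. Anal.* 86 (1984).

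[2] C. Amick, J. Bona, M. Schonbek, Decay of solutions of some nonlinear wave equations, *J. Differential Equations* 81 (1989).

[3] L. Baudouin, E. Crépeau, J. Valein, Two approaches for the stabilization of nonlinear KdV equation with boundary time-delay feedback, *IEEE Trans. Automat. Control* 64 (2019).

[4] R. de A. Capistrano-Filho, F. A. Gallego, V. Komornik, A qualitative study of the generalized dispersive systems with time-delay: The unbounded case, arXiv:2303.06693.

[5] M. M. Cavalcanti, V. N. Domingos Cavalcanti, V. Komornik, J. H. Rodrigues, Global well-posedness and exponential decay rates for a KdV–Burgers equation with indefinite damping, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 31 (2014).

[6] S. Conti, G. Dolzmann, S. Müller, The div–curl lemma for sequences whose divergence and curl are compact in $W^{-1,1}$, *C. R. Math. Acad. Sci. Paris* 349 (2011).

[7] R. Datko, J. Lagnese, M. P. Polis, An example on the effect of time delays in boundary feedback stabilization of wave equations, *SIAM J. Control Optim.* 24 (1986).

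[8] C. De Lellis, F. Otto, M. Westdickenberg, Minimal entropy conditions for Burgers equation, *Quart. Appl. Math.* 62 (2004).

[9] L. C. Evans, R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[10] W. Fickett, Detonation in miniature, *Amer. J. Phys.* 47 (1979).

[11] F. A. Gallego, A. F. Pazoto, On the well-posedness and asymptotic behavior of the generalized KdV–Burgers equation, arXiv:1509.08148.

[12] B. Gidas, J. Spruck, A priori bounds for positive solutions of nonlinear elliptic equations, *Comm. Partial Differential Equations* 6 (1981).

[13] F. Golse, B. Perthame, Optimal regularizing effect for scalar conservation laws, *Rev. Mat. Iberoam.* 29 (2013).

[14] N. D. Hayes, Roots of the transcendental equation associated with a certain difference-differential equation, *J. London Math. Soc.* 25 (1950).

[15] W. Kang, E. Fridman, Distributed stabilization of Korteweg–de Vries–Burgers equation in the presence of input delay, *Automatica* 100 (2019).

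[16] A. Kasimov, L. Faria, R. R. Rosales, A model for shock wave chaos, arXiv:1202.2989.

[17] T. Kato, On the Cauchy problem for the (generalized) Korteweg–de Vries equation, *Adv. Math. Suppl. Stud.* 8 (1983).

[18] V. Komornik, C. Pignotti, Well-posedness and exponential decay estimates for a Korteweg–de Vries–Burgers equation with time-delay, arXiv:1906.02488.

[19] S. Nicaise, C. Pignotti, Stability and instability results of the wave equation with a delay term in the boundary or internal feedbacks, *SIAM J. Control Optim.* 45 (2006).

[20] E. Yu. Panov, Uniqueness of the solution of the Cauchy problem for a first order quasilinear equation with one admissible strictly convex entropy, *Math. Notes* 55 (1994).

[21] M. E. Schonbek, Convergence of solutions to nonlinear dispersive equations, *Comm. Partial Differential Equations* 7 (1982).

[22] L. Tartar, Compensated compactness and applications to partial differential equations, in *Nonlinear Analysis and Mechanics: Heriot–Watt Symposium IV*, Pitman, 1979.

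[23] J. Valein, On the asymptotic stability of the Korteweg–de Vries equation with time-delayed internal feedback, *Math. Control Relat. Fields* 12 (2022).
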